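# A Short Convergence Proof for the Lagrangian Dual Algorithm for Regular Bilinear Matrix Inequality Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of the convergence theorem of Tuan, Apkarian and Nakashima for their branch and bound (BB) algorithm for bilinear matrix inequality (BMI) problems. The required Lagrange multiplier is obtained directly, as the matrix of least norm in an explicit convex set. No strong duality theorem, minimax theorem or perturbation of multipliers is used. Under the original assumption of strict dual feasibility, the lower bounds of an infinite run tend to the global minimum, and all cluster points of its trial points are optimal. Finite termination for positive tolerance and optimality of the cluster points of the incumbents follow if the strict BMI problem is also feasible at the optimal values of the complicating variables. The original statement omits this last condition, and an example shows that it is false without it.

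## 1 Introduction

Consider the BMI problem

$$\min\ \langle c,x\rangle+\langle d,y\rangle\ :\quad x\in X,\ \ y\in R^m_+, \tag{1}$$

$$G(y):=G_0+\sum_{j=1}^m y_jG_j\le 0, \tag{2}$$

$$L(x,y):=L_0+\sum_{i=1}^n x_iL_{i0}+\sum_{j=1}^m y_jL_{0j}+\sum_{i=1}^n\sum_{j=1}^m x_iy_jL_{ij}<0, \tag{3}$$

where $X\subset R^n$ is a compact rectangle and all matrices are symmetric. Fixing $x$ leaves a linear matrix inequality (LMI) problem. Tuan, Apkarian and Nakashima [1] therefore branch on $x$ only, and bound each rectangle by a Lagrange dual. Their main theorem [1, Theorem 1] asserts the global convergence of this method for the closed form of the problem, in which (3) is replaced by $L(x,y)\le0$.

The reduction of a duality gap by partitioning goes back to Ben-Tal, Eiger and Gershovitz [2]. It was developed for general and partly convex programs by Dür and Horst [3], Dür [4] and Thoai [5]. Tuy [6, 7] corrected several results in this area and obtained convergence from minimax arguments under compactness or coercivity conditions. This account of [2]-[7] rests on abstracts and recollection, so the detailed comparison below is with [1].

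The proof in [1] applies the strong duality theorem of semidefinite programming at the limit of a nested sequence of rectangles. The resulting multipliers satisfy only weak inequalities, which may fail at nearby points. They must be mixed with a strictly feasible multiplier, and the loss is controlled through an auxiliary bound, an increasing family of multiplier sets and a further limit.

In this paper the multiplier is made to satisfy strict inequalities from the start. At a level $\gamma$ below the optimal value, the data span a polytope containing no negative semidefinite matrix. A single projection then gives a multiplier that certifies the bound $\gamma$ on a whole neighbourhood. This replaces both the duality or minimax theorem and the approximation argument.

The ingredients are classical. The projection is the nearest point proof of the Gordan-Ville theorem of the alternative (see [8, Section 16], and [9] for semidefinite alternatives). The persistence of strict dual inequalities is already used in [1]. The upper bounds are handled by the usual Slater point argument. The contribution is to apply the alternative to a list of matrices for which it gives the local bound at once.

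Sections 2 and 3 set up the bound and the algorithm. Section 4 contains the proof. Section 5 shows by examples that the qualifications added to the statements of [1] cannot be dropped.

Inequalities between symmetric matrices refer to the semidefinite order, and those between vectors are componentwise. $\mathrm{Tr}$ is the trace and $\mathrm{diag}$ forms a block diagonal matrix. A single point counts as a rectangle.

## 2 The BMI problem and its dual bound

Put $Q=\mathrm{diag}(0,0,1)$ and, for $j=1,\dots,m$,

$$A_0(x)=\mathrm{diag}\Big(G_0,\ L_0+\sum_i x_iL_{i0},\ \langle c,x\rangle\Big),\qquad A_j(x)=\mathrm{diag}\Big(G_j,\ L_{0j}+\sum_i x_iL_{ij},\ d_j\Big).$$

These are the matrices $Q_{00},A_{00},A_{j0}$ of [1]. For fixed $x$, the closed form of (1)-(3) is the LMI problem

$$f(x):=\inf\Big\{t:\ A_0(x)+\sum_{j=1}^m y_jA_j(x)\le tQ,\ \ y\ge0\Big\}, \tag{4}$$

with $\inf\emptyset=+\infty$. Write $f_M^*=\inf_M f$ and $f^*=f_X^*$. A triple $(x,y,t)$ with $x\in X$ is *feasible* if it satisfies the constraints in (4), and *optimal* if moreover $t=f^*$.

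On a rectangle $M=[p,q]\subset X$, the method of [1] adjoins the redundant constraint

$$H_M(x,y):=\mathrm{diag}\big((x_i-p_i)G(y),\ (q_i-x_i)G(y)\big)_{i=1}^n\le0.$$

The corresponding Lagrange dual bound is

$$\psi_M:=\sup_{Z,W\ge0}\ \inf_{x\in M,\ y\ge0,\ t\in R}\Big\{t+\mathrm{Tr}\Big[Z\Big(A_0(x)+\sum_{j=1}^m y_jA_j(x)-tQ\Big)\Big]+\mathrm{Tr}[WH_M(x,y)]\Big\}. \tag{5}$$

Both traces are nonpositive at a feasible triple with $x\in M$, so

$$\psi_M\le f(x)\qquad\text{for all }x\in M. \tag{6}$$

The infimum in (5) is finite exactly when the coefficient of $t$ vanishes and those of the $y_j$ are nonnegative on $M$. It is then the minimum over $M$ of the remaining term. All of these are affine in $x$ and need only be examined at the vertices of $M$. Hence (5) is the value of the LMI program solved in [1].

## 3 The branch and bound method

**Algorithm** [1]

- *Initialization.* Take a tolerance $\varepsilon\ge0$, a feasible incumbent $(\bar x^1,\bar y^1,\bar t^1)$ and the list $\{X\}$. Set $k=1$.
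- *Step* 1. Remove from the list each $M$ with $\psi_M\ge\bar t^k-\varepsilon$. Stop if the list is empty.
- *Step* 2. Select a rectangle $M_k$ in the list with the least bound $\psi_M$.
- *Step* 3. Solve (4) at any *trial point* $x^k\in M_k$, and optionally improve the result by local search. Let $(\bar x^{k+1},\bar y^{k+1},\bar t^{k+1})$ be the best feasible triple found so far.
- *Step* 4. Replace $M_k$ by the two halves obtained by bisecting a longest edge. Increase $k$ by one and return to Step 1.

Here $\bar t^k$ is the objective value of the incumbent. (It is written in [1] as a largest eigenvalue, which is the formula appropriate to $Q=I$.) All that we use about Step 3 is that the incumbents are feasible and

$$\bar t^{k+1}\le\min\{\bar t^k,\ f(x^k)\}. \tag{7}$$

If the algorithm stops, the removed rectangles cover $X$. Then (6) and (7) give $f^*\ge\bar t^k-\varepsilon$, so the incumbent is $\varepsilon$-optimal. If it never stops, then

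$$\psi_{M_k}\le f^*\ \text{ for all }k,\qquad \operatorname{diam}M_k\to0. \tag{8}$$

Indeed, at Step 2 each $x\in X$ lies either in a listed rectangle $M$, with $\psi_M\ge\psi_{M_k}$, or in a removed one, with $\psi_M\ge\bar t^k-\varepsilon>\psi_{M_k}$. So (6) gives the first claim. For the second, $n$ successive bisections reduce the longest edge by a factor of at least two. Thus only finitely many of the generated rectangles exceed a given positive diameter, and none is selected twice.

## 4 Global convergence

The regularity assumption of [1] is

**(R)** For each $x\in X$ there is $Z_x\ge0$ with $\mathrm{Tr}(Z_xQ)=1$ and $\mathrm{Tr}(Z_xA_j(x))>0$, $j=1,\dots,m$.

Under (R), each feasible triple satisfies $t\ge\mathrm{Tr}(Z_xA_0(x))+\sum_j y_j\mathrm{Tr}(Z_xA_j(x))$. So (4) has compact sublevel sets, and has an optimal solution whenever it is feasible.

The whole convergence argument rests on the following local bound.

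**Proposition 1** *Assume (R). Let $\bar x\in X$ and let $\gamma<f(\bar x)$ be real. Then $\bar x$ has a neighbourhood $U$ in $X$ such that $\psi_M\ge\gamma$ for every rectangle $M\subset U$. In particular $f\ge\gamma$ on $U$, so $f$ is lower semicontinuous.*

**Proof:** Let $P$ be the convex hull of

$$Q,\quad A_0(\bar x)-\gamma Q,\quad A_1(\bar x),\ \dots,\ A_m(\bar x).$$

No matrix in $P$ is negative semidefinite. For suppose that a convex combination satisfies

$$\mu Q+\lambda_0\big(A_0(\bar x)-\gamma Q\big)+\sum_{j=1}^m\lambda_jA_j(\bar x)\le0.$$

If $\lambda_0>0$, dividing by $\lambda_0$ gives $f(\bar x)\le\gamma-\mu/\lambda_0\le\gamma$. If $\lambda_0=0$, the left side has positive trace against $Z_{\bar x}\ge0$. Both are impossible.

Hence the convex set $K=P+\{S:S\ge0\}$ does not contain $0$. It is closed because $P$ is compact. Its element $Z$ of least Frobenius norm satisfies

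$$\mathrm{Tr}(ZB)\ge\mathrm{Tr}(Z^2)>0\qquad\text{for all }B\in K,$$

as one sees by differentiating $\|Z+s(B-Z)\|^2$ at $s=0$. Taking $B=Z+vv^T$ gives $v^TZv\ge0$ for every $v$, so $Z\ge0$. Taking for $B$ the generators of $P$, and then scaling $Z$, we get

$$\mathrm{Tr}(ZQ)=1,\qquad \mathrm{Tr}(ZA_0(x))>\gamma,\qquad \mathrm{Tr}(ZA_j(x))>0,\quad j=1,\dots,m, \tag{9}$$

at $x=\bar x$. By continuity, (9) holds on a neighbourhood $U$ of $\bar x$. With this $Z$ and $W=0$, the expression in braces in (5) exceeds $\gamma$ for all $x\in U$, $y\ge0$ and $t$. Thus $\psi_M\ge\gamma$ for $M\subset U$. The last assertion follows from (6) with $M=\{x\}$. □

The statements about the incumbents also need

**(F)** For each minimizer $x$ of $f$ on $X$, some $y\ge0$ satisfies (2) and (3).

The remarks after Theorem 1 of [1] take for granted that any trial point yields a feasible solution of the primal problem. If this refers to (1)-(3), it is stronger than (F). If it refers only to the closed form, then Example 1 below refutes that theorem.

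We say that $\bar x$ *yields an optimal solution* if (4) at $\bar x$ has an optimal pair $(\bar y,\bar t)$ and the triple $(\bar x,\bar y,\bar t)$ is optimal. Since $f^*\le\bar t^1<\infty$, under (R) this is equivalent to $f(\bar x)=f^*$.

**Theorem 1** *Assume (R), and suppose that the algorithm does not stop.*

*(i) The bounds $\psi_{M_k}$ tend to $f^*$, and every cluster point of the trial points $x^k$ yields an optimal solution.*

*(ii) If (F) also holds, then $\varepsilon=0$, the values $\bar t^k$ tend to $f^*$, and every cluster point of the incumbents $\bar x^k$ yields an optimal solution.*

**Proof:** (i) Let $x^k\to\bar x$ along a subsequence. By (8), the corresponding $M_k$ eventually lie in any given neighbourhood of $\bar x$. Along this subsequence, Proposition 1 and (8) give

$$f^*\le f(\bar x)\le\liminf\psi_{M_k}\le\limsup\psi_{M_k}\le f^*.$$

So $f(\bar x)=f^*$. Since $X$ is compact, every subsequence of $\{x^k\}$ has a convergent subsequence, and hence the whole sequence $\psi_{M_k}$ tends to $f^*$.

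(ii) By (7), $\bar t^k$ decreases to a limit $\tau\ge f^*$. Keep the subsequence and the point $\bar x$ from (i). Let $\bar y$ be optimal in (4) at $\bar x$, let $y'$ be given by (F), and put $y^\theta=(1-\theta)\bar y+\theta y'$ for $0<\theta\le1$. Then $y^\theta\ge0$, $G(y^\theta)\le0$ and $L(\bar x,y^\theta)<0$. The last inequality persists near $\bar x$, so for large $k$ in the subsequence

$$\tau\le f(x^k)\le\langle c,x^k\rangle+\langle d,y^\theta\rangle.$$

Letting $k\to\infty$ and then $\theta\to0$ gives $\tau=f^*$.

Since $M_k$ survived Step 1, we have $\varepsilon<\bar t^k-\psi_{M_k}\to0$, so $\varepsilon=0$. Finally $f(\bar x^k)\le\bar t^k\to f^*$. By lower semicontinuity, $f=f^*$ at every cluster point of $\{\bar x^k\}$. □

**Remarks.** The consistency property [1, Proposition 2] also follows. Assume (R), and let $N_k\subset X$ be any nested rectangles with intersection $\{\bar x\}$. For each $\gamma<f(\bar x)$ and all large $k$,

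$$\gamma\le\psi_{N_k}\le f^*_{N_k}\le f(\bar x).$$

Thus both values tend to $f(\bar x)$, and their difference tends to zero if $f(\bar x)$ is finite.

The proof of Proposition 1 takes $W=0$ and does not use the shape of $M$. Theorem 1 therefore holds with or without the redundant constraints. It also holds for any exhaustive bisection rule, including the simplicial variant of [1], because König's lemma then gives $\operatorname{diam}M_k\to0$.

The block form of the data is used only to prove $\tau=f^*$. For a problem of the form (4) with $Q>0$, such as minimizing a largest eigenvalue, the triple $(x,\bar y,f^*+\eta)$ is feasible for any $\eta>0$ and all $x$ near $\bar x$. In that case both parts of the theorem hold under (R) alone.

## 5 Examples on the assumptions

In each example $X=[0,1]$ and $y\ge0$.

**Example 1** *(F) cannot be dropped from Theorem 1(ii).* Consider

$$\min\ -x-2y\ :\quad y-2\le0,\quad x(y-1)<0.$$

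Here $A_1(x)=\mathrm{diag}(1,x,-2)$, so (R) holds with $Z_x=\mathrm{diag}(3,0,1)$. We have $f(0)=-4$ and $f(x)=-x-2\ge-3$ for $x>0$.

Start from the incumbent $(1,1,-3)$ and use midpoints as trial points. All of them are positive, so the incumbent never changes. A local search along a feasible descent path from $(x^k,1)$ does not help, since the first point of such a path with $x=0$ would have $y\le1$, and hence cost at least $-2$.

By (6), the interval containing $0$ has bound at most $-4$, so it is never removed if $\varepsilon<1$. The algorithm is therefore infinite for every $\varepsilon\in[0,1)$. The only cluster point of its incumbents is $x=1$, which does not minimize $f$.

**Example 2** *Strict feasibility for every $x$ cannot replace (R)*, although this is suggested in [1, Section 4]. Consider

$$\min\ x-y_2\ :\quad y_2-2\le0,\quad y_2-1-xy_1<0.$$

The point $y=(1/2,1/2)$ is strictly feasible for all $x$. However, $f(0)=-1$ and $f(x)=x-2$ for $x>0$, so there is no optimal solution. With $\varepsilon=0$ the algorithm cannot stop, and no cluster point is optimal.

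**Example 3** *The duality gap need not vanish where $f=+\infty$.* Omit (2) and consider

$$\min\ y\ :\quad 1+x-xy<0.$$

Assumption (R) holds with $Z_x=\mathrm{diag}(0,1)$. On $M=[0,q]$ we have $f^*_M=1+1/q$, whereas

$$\psi_M=\sup_{z\ge0}\ \inf_{x\in M,\ y\ge0}\{z(1+x)+y(1-zx)\}=1/q.$$

The gap remains equal to $1$ as $q\to0$.

## 6 Concluding remarks

Under the regularity assumption (R), convergence of the Lagrangian bounds for BMI problems follows from one projection onto a closed convex set and the continuity of finitely many strict inequalities. The same step shows that the value function is lower semicontinuous. With the feasibility condition (F), which cannot be omitted, this gives every conclusion of the convergence theorem of [1].
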